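# On-Line Control of Multi-Stage Hybrid Systems with Unknown Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a serial line of $M$ stages with unlimited buffers that serves a known list of jobs in a fixed order. Every operation has its own decreasing cost of service time, which grows without bound as that time tends to zero, and every job has its own cost of departure time. All costs are known, nonnegative, smooth and strictly convex. Arrival times are revealed only as they occur. We show that the optimal cost under full knowledge of the arrivals can be matched within a factor that depends on $M$ alone. For one stage, the best possible factor is exactly $e$. For $M$ stages, it lies between $\log_4(M+3)$ and $9(M-1)+e$. The upper bounds use deterministic controllers without look-ahead, and the lower bounds hold even for randomized controllers with any fixed look-ahead window. If the process costs are log-convex and the departure costs are quadratic, a factor of 5 suffices for every $M$.

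**Key words**: Hybrid system, on-line control, competitive ratio, submodularity

## 1 Introduction

In a hybrid model of a production line, differential equations describe how a machine changes a job, and a queueing recursion describes when it does so. A shorter operation costs more in quality or effort, but it helps that job and its successors meet their due dates. The best service time for one job therefore depends on when later jobs arrive.

For a single stage with known arrival times, this problem is well understood. Cho, Cassandras and Pepyne [1], building on [2], solve an $N$-job instance by a forward sweep through $N$ convex programs. They name uncertain arrivals and multi-stage processes as the next questions. For known arrivals, flow shops also admit a convex formulation [3].

Less is known when arrivals are uncertain. Receding horizon controllers that see arrivals within a time window were analyzed in [4, 5] by comparing their sample paths with optimal ones. Poisson arrivals are treated in [6]. Worst-case cost guarantees have come mainly from speed scaling, where the job list is unknown but the costs have a special form: flow time plus energy. There, a factor of 2 is known for one server [7]. For identical jobs on identical servers in tandem, a factor depending on the power function is known [8], and [9] gives network-independent factors under Poisson arrivals. General methods for on-line covering allow more varied costs, but their guarantees depend on the size of the constraints or on the growth of the objective [10, 11, 12]. Here a single constraint can involve all $N$ jobs. We know of no earlier guarantee that is uniform over the job-dependent costs of [1], even for one stage.

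In this paper, the jobs and their costs are known in advance and the arrival times are arbitrary. Under the cost assumptions of [1], together with nonnegativity, we prove the following.

(i) For one stage, an on-line controller incurs at most $e$ times the off-line optimum, and no smaller constant is possible.

(ii) For $M$ stages in series with unlimited buffers, a factor of $9(M-1)+e$ is achievable, whatever the number of jobs and their costs. Each stage needs to observe only its own arrivals.

(iii) The factor must be at least $\log_4(M+3)$, so no constant serves all lines.

(iv) For log-convex process costs and quadratic departure costs, which include the illustrative costs $1/u$ and $(x-\delta)^2$ of [1], the factor 5 serves all lines.

Section 2 states the model, and Section 3 records the properties of optimal costs that we need. Sections 4, 5 and 6 present the three controllers. Section 7 proves the lower bounds, and Section 8 concludes.

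## 2 A Multi-Stage Hybrid System Framework

Jobs $1,\dots,N$ arrive at times $0\le a_1\le\dots\le a_N$ and visit stages $1,\dots,M$. Each stage is first-come, first-served, non-preemptive and work-conserving, and has an unlimited buffer. *Operation* $(i,j)$ is the service of job $i$ at stage $j$.

**Time-driven dynamics.** During an operation, the physical state of the job follows a controlled differential equation. As in [1], we identify the control with the service time $u_{ij}>0$ that it produces, and we write its cost as $\theta_{ij}(u_{ij})$.

**Event-driven dynamics.** Start times $s_{ij}$ and departure times $x_{ij}$ satisfy

$$s_{ij}=\max(x_{i-1,j},x_{i,j-1}),\qquad x_{ij}=s_{ij}+u_{ij},\tag{1}$$

with $x_{i0}=a_i$ and $x_{0j}=-\infty$. The off-line problem is

$$\mathbf P:\quad \min_u\ J=\sum_{i=1}^N\Big\{\sum_{j=1}^M\theta_{ij}(u_{ij})+\phi_i(x_{iM})\Big\}\quad\text{subject to (1)}.$$

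Its value is denoted by $J^*(a)$, or simply $J^*$.

**Assumption 1** Each $\theta_{ij}$ is nonnegative, continuously differentiable, strictly convex and decreasing on $(0,\infty)$, and tends to $\infty$ at $0$. We set $\theta_{ij}(u)=\infty$ for $u\le0$.

**Assumption 2** Each $\phi_i$ is nonnegative, continuously differentiable and strictly convex on $\mathbb R$, and has a minimizer.

These assumptions are in force in all theorems. Note that $\phi_i$ may penalize earliness as well as tardiness.

**Definition 1** A *controller with look-ahead* $\tau\ge0$ knows $N$, $M$ and all cost functions. It chooses $u_{ij}$ at time $s_{ij}$, knowing the arrivals that occur up to time $s_{ij}+\tau$. It has *ratio* $\rho$ if $J\le\rho J^*(a)$ for every $a$. For a randomized controller, $J$ is replaced by its expectation.

Let $\rho(M)$ be the infimum of the numbers $\rho$ such that every $M$-stage system has a deterministic controller with look-ahead $0$ and ratio $\rho$.

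## 3 Properties of Optimal Costs

For $0\le j<M$ and $b\in\mathbb R^N$, let $F_j(b)$ be the least cost of stages $j+1,\dots,M$, including departure costs, when $x_{ij}=b_i$ for all $i$. In particular, $F_0=J^*$.

We write $\vee$ and $\wedge$ for componentwise maximum and minimum. A function $F$ is *submodular* if $F(b\vee b')+F(b\wedge b')\le F(b)+F(b')$. If $b$ and $b'$ minimize such a function, so does $b\vee b'$. The next lemma combines the convex formulation of [3] with a standard lattice argument [13].

**Lemma 1** The cost $J$ is convex in the departure times. Each $F_j$ is finite, convex, nondecreasing and submodular. The minimum defining it is attained, and $F_j(b)\to\infty$ as $\max_i b_i\to\infty$. If $x^0$ is optimal for the arrival vector $0$, then every $a$ has an optimal sample path $x^*\ge x^0$.

Proof: Relax the first equation of (1) to $s_{il}\ge x_{i-1,l}$ and $s_{il}\ge x_{i,l-1}$, and write the process costs as $\theta_{il}(x_{il}-s_{il})$. Since $\theta_{il}$ decreases, minimizing over $s$ restores (1).

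The relaxed feasible set in $(b,s,x)$ is convex and closed under $\vee$ and $\wedge$. The objective is convex. It is also submodular, because each term is either a function of one variable or a convex function of a difference. Partial minimization preserves both properties.

Raising $b$ shrinks the feasible set, so $F_j$ is nondecreasing. Attainment and growth follow from $b_i\le x_{il}\le x_{iM}$ and $\phi_i(x)\to\infty$.

Finally, take optimal solutions for $a$ and for $0$. Their maximum is feasible for $a$ and their minimum is feasible for $0$. By submodularity, both are optimal. ■

**Definition 2** A *chain* is a sequence of distinct operations that is nondecreasing in both indices.

By (1), each operation of a chain starts no earlier than the preceding one ends.

## 4 On-Line Algorithm I: A Single Stage

Let $M=1$ and drop the stage index. Effort spent on hurrying a job may be wasted if the next job arrives late. Our controller guards against this by weighting costs up to the present more heavily than future costs. A similar weight appears in the generalized work function algorithm [14]. We draw it from the distribution used in on-line bidding and multislope ski rental [15, 16].

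Let $m_i$ minimize $\phi_i$. Put $\phi_i^+(x)=\phi_i(\max(x,m_i))$ and $\phi_i^-=\phi_i-\phi_i^+$. Both parts are nonnegative, convex and continuously differentiable. The first is nondecreasing and the second is nonincreasing.

Fix $\lambda\in[1,e]$. Set $V_{N+1}=0$ and

$$H_i(s,x)=\theta_i(x-s)+\phi_i^+(x)+\lambda\phi_i^-(x)+V_{i+1}(x),\qquad V_i(s)=\min_xH_i(s,x).$$

Thus $V_i$ is a cost-to-go computed as if all remaining jobs were present. By backward induction, the minimizer $\chi_i(s)$ is unique, and $V_i$ is strictly convex, increasing and differentiable, with $V_i'(s)=-\theta_i'(\chi_i(s)-s)$. Since $\partial_xH_i$ is nonincreasing in $s$, the map $\chi_i$ is nondecreasing.

Let $W_i(s)$ be the least cost of jobs $1,\dots,i$ alone, subject to $x_i\le s$, and let $W_0=0$. This function is convex and nonincreasing, and it depends on the arrivals only through $a_1,\dots,a_i$. Let $\beta_i$ be the smallest minimizer of $\lambda W_i+V_{i+1}$, with $\beta_0=-\infty$.

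**Table 1: On-Line Algorithm I**

> For $i=1,\dots,N$:
>
> **Step 1:** For each $\lambda\in[1,e]$, set $s_i^\lambda=\max(x_{i-1}^\lambda,a_i)$ and $x_i^\lambda=\max(\chi_i(s_i^\lambda),\beta_i)$.
>
> **Step 2:** Serve job $i$ so that it departs at $x_i=\int_1^e x_i^\lambda\,d\lambda/\lambda$.

Each $x^\lambda$ is a feasible sample path, and we denote its cost by $J(\lambda)$. Put $\alpha_i=\max(\beta_{i-1},a_i)$. By strict convexity, $\alpha_i$ is the unique minimizer of $\lambda W_{i-1}+V_i$ on $[a_i,\infty)$. Define $B_0=0$ and

$$A_i=\lambda W_{i-1}(\alpha_i)+V_i(\alpha_i),\qquad B_i=\lambda W_i(\beta_i)+V_{i+1}(\beta_i),$$

$$\mu_i=A_i-B_{i-1}\ge0,\qquad \nu_i=B_i-A_i.$$

These are functions of $\lambda$, and

$$\sum_i(\mu_i+\nu_i)=B_N=\lambda J^*.\tag{2}$$

The first lemma bounds the loss from departing later than $\chi_i$ recommends. The second bounds the loss from waiting for an arrival.

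**Lemma 2** For every $i$, $\ 0\le H_i(s_i^\lambda,x_i^\lambda)-V_i(s_i^\lambda)\le\nu_i$.

Proof: The middle expression equals $R(s_i^\lambda)$, where

$$R(s)=\min_{x\ge\beta_i}H_i(s,x)-V_i(s)=\int_{-\infty}^{\beta_i}\big(\partial_xH_i(s,x)\big)_+\,dx$$

and the integrand is taken to be $0$ for $x\le s$. Hence $R$ is nonnegative and nonincreasing.

Define

$$U(s)=\min_x\{\lambda\theta_i(x-s)+\lambda\phi_i(x)+V_{i+1}(x)\}.$$

We claim that $U'\ge V_i'$. Let $\tilde x$ attain $U(s)$, and put $K=\phi_i^++\lambda\phi_i^-+V_{i+1}$. Then

$$U'(s)=-\lambda\theta_i'(\tilde x-s)\ge K'(\tilde x),\qquad V_i'(s)=-\theta_i'(\chi_i(s)-s)=K'(\chi_i(s)).$$

If $\tilde x\ge\chi_i(s)$, the claim follows from convexity of $K$. Otherwise it follows from convexity of $\theta_i$.

Let $\sigma\ge a_i$ be the start time of job $i$ on a sample path attaining $W_i(\beta_i)$. On that path job $i$ departs at $\beta_i$, because $\beta_i$ is the smallest minimizer. Thus $\sigma$ minimizes $\lambda W_{i-1}+U$ on $[a_i,\infty)$, and

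$$B_i=\lambda W_{i-1}(\sigma)+\lambda\theta_i(\beta_i-\sigma)+\lambda\phi_i(\beta_i)+V_{i+1}(\beta_i).$$

Since $U-V_i$ is nondecreasing, $\sigma\le\alpha_i$. Also $\alpha_i\le s_i^\lambda$, because $x_{i-1}^\lambda\ge\beta_{i-1}$. Therefore

$$R(s_i^\lambda)\le R(\sigma)\le H_i(\sigma,\beta_i)-V_i(\sigma)\le B_i-\lambda W_{i-1}(\sigma)-V_i(\sigma)\le B_i-A_i.\quad■$$

**Lemma 3** For $i\ge2$ and almost every $\lambda$,

$$V_i(s_i^\lambda)-V_i(x_{i-1}^\lambda)\le\mu_i-\lambda\frac{d\mu_i}{d\lambda}.$$

Proof: The left side vanishes unless $\beta_{i-1}\le x_{i-1}^\lambda<a_i$, in which case $s_i^\lambda=\alpha_i$. In either case it is at most $V_i(\alpha_i)-V_i(\beta_{i-1})$.

Let $E(s)$ be the value of $\sum_{l\ge i}\phi_l^-(x_l)$ on the path attaining $V_i(s)$. That path is obtained by iterating the nondecreasing maps $\chi_l$, so $E$ is nonincreasing.

Both $A_i$ and $B_{i-1}$ are minima, over sample paths, of affine functions of $\lambda>0$. They are therefore concave and Lipschitz on $[1,e]$. Where they are differentiable, their derivatives equal the coefficient of $\lambda$ at a minimizer:

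$$\frac{dA_i}{d\lambda}=W_{i-1}(\alpha_i)+E(\alpha_i),\qquad \frac{dB_{i-1}}{d\lambda}=W_{i-1}(\beta_{i-1})+E(\beta_{i-1}).$$

Consequently

$$\mu_i-\lambda\frac{d\mu_i}{d\lambda}=V_i(\alpha_i)-V_i(\beta_{i-1})+\lambda\big(E(\beta_{i-1})-E(\alpha_i)\big),$$

and the last term is nonnegative. ■

**Theorem 1** For $M=1$, Algorithm I uses no look-ahead and has ratio $e$.

Proof: On the path $x^\lambda$, job $i$ costs at most $H_i(s_i^\lambda,x_i^\lambda)-V_{i+1}(x_i^\lambda)$. Sum over $i$ and use Lemmas 2 and 3, the identity $V_1(a_1)=\mu_1$, and (2). This gives

$$J(\lambda)\le\lambda J^*-\lambda\sum_{i\ge2}\frac{d\mu_i}{d\lambda}$$

for almost every $\lambda$. Since $\mu_i(e)\ge0$, and $\sum_i\mu_i(1)\le J^*$ by (2),

$$\int_1^eJ(\lambda)\frac{d\lambda}{\lambda}\le(e-1)J^*+\sum_{i\ge2}\big(\mu_i(1)-\mu_i(e)\big)\le eJ^*.$$

The paths $x^\lambda$ are continuous in $\lambda$, because $\beta_N$ is constant and all the other minimizers are unique. The measure $d\lambda/\lambda$ has mass one on $[1,e]$. By the convexity in Lemma 1, the averaged path has positive service times and costs at most $eJ^*$. Finally, $x_i$ depends only on $a_1,\dots,a_i$. ■

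**Remark 1** Drawing one $\lambda$ with density $1/\lambda$ and following $x^\lambda$ gives the same bound in expectation. Each job then requires two instances of $\mathbf P$, one for $\beta_i$ and one for $\chi_i$. Both can be solved by the forward algorithm of [1].

### 4.1 An Example

Piecewise linear costs show why plain re-optimization is inadequate. Let $T>1$, $\theta_i(u)=c_i(T-u)_+$ and $c_1<\dots<c_{N+1}$. Let the only departure cost be $c_{N+1}(x_N-(N+1)T)_+$, and suppose $a_i=iT+1$.

A controller that re-solves $\mathbf P$ as if the remaining jobs were present always finds itself one time unit behind. It recovers that unit on the current job, which is the cheapest one left, and pays $c_1+\dots+c_N$ in total. Shortening only the last job costs $c_N$. For nearly equal prices, the ratio approaches $N$.

## 5 On-Line Algorithm II: Multiple Stages

We now control an upstream stage $j<M$. Drop the stage index, and let $a$ and $x$ denote this stage's arrival and departure vectors. Put $F=F_j$ and

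$$G=F_{j-1}(a)=\min_x\Big\{\sum_i\theta_i\big(x_i-\max(x_{i-1},a_i)\big)+F(x)\Big\}.$$

The downstream cost $F$ couples all the jobs, so Section 4 does not apply. Moreover, a constant-factor loss in $F$ would compound from stage to stage. We therefore require $F(x)\le G$ exactly, and allow a constant-factor loss only in the stage's own process cost.

The controller maintains a vector $b$ of internal deadlines, which only move later. It also builds a lower bound on $G$ from separate pieces, in the manner of local ratio arguments [11]. The same pieces will pay both for postponing the deadlines and for meeting them.

### 5.1 Setting the Deadlines

For each integer $k$, define $p_i^k$ by $-\theta_i'(p_i^k)=2^{k+1}$. These service times decrease from $\infty$ to $0$ as $k$ runs through $\mathbb Z$. Since $F_{j-1}(0)>\sum_i\inf\theta_i$, we can fix $k_0$ in advance so that

$$\sum_i\theta_i(p_i^{k_0})\le F_{j-1}(0)\le G.\tag{3}$$

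From now on, $k\ge k_0$. Let $P_i^k(u)$ be the length of $[u,\infty)\cap[p_i^{k+1},p_i^k]$. For $u>0$,

$$\sum_k2^k(p_i^k-u)_+\ \le\ \theta_i(u)\ \le\ \theta_i(p_i^{k_0})+\sum_k2^{k+2}P_i^k(u).\tag{4}$$

The left inequality follows by integrating $\sum_{k:\,p_i^k>t}2^k\le-\theta_i'(t)$ over $t\ge u$. The right one holds because $-\theta_i'\le2^{k+2}$ on $[p_i^{k+1},p_i^k]$.

Write $S_n^k=\sum_{i\le n}p_i^k$, and let $|\cdot|$ denote Lebesgue measure. The algorithm assigns intervals of job indices, called *spans*, to pairs $(k,\xi)$ with $\xi\in\mathbb R$. Initially there are no spans, $b=0$, and $\Psi=F$ on $\mathbb R_+^N$.

**Table 2: On-Line Algorithm II**

> For $l=1,\dots,N$:
>
> **Step 1:** Set $k=k_0$.
>
> **Step 2:** If $a_l+S_n^k-S_{l-1}^k\le b_n$ for all $n\ge l$, go to Step 5. Otherwise, let $Z$ be the set of $\xi<a_l-S_{l-1}^k$ such that no span of $(k,\xi)$ contains $l$.
>
> **Step 3:** For $n=l,\dots,N$, in order:
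>
> (a) Put $\Omega(y)=2^k\,|\{\xi\in Z:\xi>y_n-S_n^k\}|$. Let $\hat y$ minimize $\Psi+\Omega$, and put $m=\min(\Psi+\Omega)-\min\Psi$.
>
> (b) Remove from $Z$ its uppermost part of measure $2^{-k}m$. For each removed $\xi$, give $(k,\xi)$ the span $[l,n]$.
>
> (c) With $\Omega$ as in (a), replace $\Psi$ by $\Psi+\min(\Omega,m)$ and $b$ by $b\vee\hat y$.
>
> **Step 4:** For each $\xi$ left in $Z$, give $(k,\xi)$ the span $[l,\infty)$. Increase $k$ by one and return to Step 2.
>
> **Step 5:** Record $b^{(l)}=b$. With $s_l=\max(x_{l-1},a_l)$ and $L_l^k=\min_{n\ge l}(b_n^{(l)}-S_n^k+S_l^k)$, set
> $$x_l=\max_{k\ge k_0}\ \min\big(s_l+p_l^k,\ L_l^{k+1}\big).\tag{5}$$

Here $L_l^k$ is the latest departure of job $l$ that meets all deadlines when each later job $i$ takes time $p_i^k$. It is nondecreasing in $k$. Rule (5) shortens job $l$ below $p_l^k$ only when shortening every later job $i$ to $p_i^{k+1}$ would not suffice.

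The sets $Z$ are finite unions of intervals and are bounded above. The function $\Psi$ is always $F$ plus continuous nonnegative functions of single coordinates. Hence it is submodular, and the minima in Step 3 exist. The spans of any one pair $(k,\xi)$ are disjoint.

**Lemma 4** Step 3(b) is always possible. Each pass through (a)–(c) raises $\min\Psi$ by $m$ and leaves $b$ a minimizer of $\Psi$. After the pass for $n$, almost every $\xi$ left in $Z$ satisfies $\xi\le b_n-S_n^k$.

Proof: Initially $b=0$ minimizes $F$. Suppose $b$ minimizes $\Psi$ before a pass. Then $0\le m\le\Omega(b)\le2^k|Z|$, so (b) is possible.

The function $\Psi+\min(\Omega,m)$ is at least $\min\Psi+m$ everywhere, with equality at $b$ and at $\hat y$. It is submodular, so $b\vee\hat y$ also minimizes it.

Finally, $\Omega(b\vee\hat y)\le\Omega(\hat y)\le m$. Thus, up to a null set, (b) removes all of $Z$ above the new value of $b_n-S_n^k$. ■

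Let $D_n^k$ be the measure of the set of $\xi$ for which $(k,\xi)$ has a span ending at $n$. These quantities only increase as the algorithm runs.

**Lemma 5** At all times, $F(b)\le G$ and $\sum_{k,n}2^kD_n^k\le G$.

Proof: By Lemma 4, both quantities are at most $\min\Psi$. It suffices to show that $\Psi(z)\le G$, where $z$ is a departure vector attaining $G$. By construction,

$$\Psi(z)=F(z)+\sum_k2^k\int\#\{\text{finite spans }[l,n]\text{ of }(k,\xi):\ \xi>z_n-S_n^k\}\,d\xi.$$

Let $t_i=\max(z_{i-1},a_i)$. For a span counted here, let $i$ be the first index in $[l,n]$ with $z_i-S_i^k<\xi$. Then $\xi\le t_i-S_{i-1}^k$. This follows from $\xi<a_l-S_{l-1}^k$ if $i=l$, and from $t_i\ge z_{i-1}$ otherwise.

So $\xi$ lies in $(z_i-S_i^k,\ t_i-S_{i-1}^k]$, an interval of length $(p_i^k-(z_i-t_i))_+$. Disjoint spans yield different indices $i$. By (4),

$$\Psi(z)\le F(z)+\sum_{i,k}2^k\big(p_i^k-(z_i-t_i)\big)_+\le F(z)+\sum_i\theta_i(z_i-t_i)=G.\quad■$$

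**Lemma 6** For each $l$, the algorithm reaches Step 5. The maximum in (5) is attained, and $s_l<x_l\le b_l^{(l)}$. For all $k$ and all $n\ge l$,

$$(a_l-S_{l-1}^k)-(b_n^{(l)}-S_n^k)\le\sum_{r=l}^nD_r^k.\tag{6}$$

Proof: After Step 4 for a given $k$, every pair $(k,\xi)$ with $\xi<a_l-S_{l-1}^k$ has a span containing $l$. If this span extends beyond $n$, then $\xi$ survived a pass for $n$. By Lemma 4, and because $b$ only increases, almost every such $\xi$ is at most $b_n-S_n^k$. All the other $\xi$ have a span ending in $[l,n]$. This proves (6) with the current $b$, and hence with any later $b$.

Suppose the loop over $k$ never ends. If some $n\ge l$ had $b_n\le a_l$ throughout, the inequality just proved would give $\sum_rD_r^k\ge p_l^k$ for every $k$. Letting $u\to0$ in (4) shows that $\sum_k2^kp_l^k=\infty$, which contradicts Lemma 5. Hence eventually $b_n>a_l$ for all $n\ge l$. Since $p_i^k\to0$, the test in Step 2 then succeeds for large $k$, so the loop does end. For the values of $k$ that it does not process, the left side of (6) is nonpositive.

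At Step 5 we have $a_l<b_n$ for all $n\ge l$. Rule (5) for job $l-1$ gives $x_{l-1}<b_n$ as well. Therefore, for large $k$, the $k$th term of (5) equals $s_l+p_l^k$, which decreases to $s_l$. So the maximum is attained and exceeds $s_l$. Finally, $L_l^k\le b_l^{(l)}$ for every $k$. ■

### 5.2 The Cost of Meeting the Deadlines

Write $u_i=x_i-s_i$ and $P_i^k=P_i^k(u_i)$, and let the $D_n^k$ take their final values.

**Lemma 7** For every $k$, $\ \sum_iP_i^k\le2\sum_nD_n^k$.

Proof: Suppose $P_i^k>0$. Then $u_i<p_i^k$, so (5) forces $x_i\ge L_i^{k+1}$. Choose $n\ge i$ attaining $L_i^{k+1}$, and put $\xi_0=b_n^{(i)}-S_n^k$. Then

$$s_i-S_{i-1}^k-\xi_0\ge(p_i^k-u_i)+\sum_{t=i+1}^n(p_t^k-p_t^{k+1}).$$

Thus the inequality

$$s_r-S_{r-1}^k-\xi_0\ge\sum_{t=r}^nP_t^k>0\tag{7}$$

holds for $r=i$.

Suppose (7) holds for some $r\le i$ with $s_r>a_r$. Then

$$x_{r-1}=s_r>\xi_0+S_{r-1}^k\ge L_{r-1}^k.$$

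The maximum defining $x_{r-1}$ is therefore attained at an index at least $k$, and so $u_{r-1}\le p_{r-1}^k$. Replacing $r$ by $r-1$ raises the left side of (7) by $p_{r-1}^k-u_{r-1}\ge P_{r-1}^k$. Hence (7) holds for $r-1$.

Continue backward to a job $l$ with $s_l=a_l$. Since $b^{(l)}\le b^{(i)}$, (6) and (7) give

$$\sum_{t=l}^nP_t^k\le\sum_{t=l}^nD_t^k,\qquad l\le i\le n.$$

These intervals $[l,n]$ cover all jobs with $P_i^k>0$. In a minimal subcover, no index lies in more than two intervals. Summing over that subcover proves the lemma. ■

**Theorem 2** Run Algorithm II at stages $1,\dots,M-1$ and Algorithm I at stage $M$. The resulting deterministic controller uses no look-ahead and has ratio $9(M-1)+e$.

Proof: At an upstream stage, Lemmas 5 and 6 give $F(x)\le F(b^{(N)})\le G$. By (3), (4) and Lemmas 5 and 7,

$$\sum_i\theta_i(u_i)\le G+8\sum_{k,n}2^kD_n^k\le9G.$$

Let $x^j$ be the departure vector of stage $j$. The first inequality yields

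$$F_{M-1}(x^{M-1})\le\dots\le F_1(x^1)\le J^*.$$

Each upstream stage therefore costs at most $9J^*$. By Theorem 1, the last stage costs at most $eF_{M-1}(x^{M-1})\le eJ^*$. Every stage decides on job $i$ using only its own first $i$ arrival times. ■

**Remark 2** The stages need the downstream cost functions, but they exchange no messages while running. Algorithm II solves finitely many off-line minimizations per job. We make no claim about its running time.

## 6 On-Line Algorithm III: Log-Convex Costs

The dependence on $M$ disappears for an important class of costs. In this section, each $\log\theta_{ij}$ is convex and $\phi_i(x)=w_i(x-\delta_i)^2$ with $w_i>0$. This covers all power laws $\theta_{ij}(u)=c_{ij}u^{-\gamma_{ij}}$ with positive parameters. The controller applies Bregman's successive projections [17], a form of the on-line primal-dual method [10, 12].

A *plan* $y=(v,d)$ consists of service times $v_{ij}>0$ and tardiness allowances $d_i\in\mathbb R$. Its cost is

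$$\Gamma(y)=\sum_{i,j}\theta_{ij}(v_{ij})+\sum_iw_id_i^2.$$

Let $\mathcal K_l$ be the set of plans such that

$$a_l+\sum_{(i,j)\in\Pi}v_{ij}\le\delta_n+d_n$$

for every $n\ge l$ and every chain $\Pi$ from $(l,1)$ to $(n,M)$. With $x^0$ as in Lemma 1, plans in $\mathcal K_1$ must also satisfy

$$x^0_{mM}+\sum_{i=m+1}^nv_{iM}\le\delta_n+d_n,\qquad 1\le m\le n\le N.$$

**Table 3: On-Line Algorithm III**

> Set $g^0=0$. For $l=1,\dots,N$:
>
> **Step 1:** Let $y^l=(v^l,d^l)$ minimize $\Gamma(y)-\langle g^{l-1},y\rangle$ over $\mathcal K_l$. Set $g^l=\nabla\Gamma(y^l)$.
>
> **Step 2:** Use $u_{lj}=v^l_{lj}$ for $j<M$, and $u_{lM}=\max(v^l_{lM},\,x^0_{lM}-s_{lM})$.

The minimizers exist. For $l=1$ the constraints bound $v$ in terms of $d$, and for $l>1$ the $v$-components of $g^{l-1}$ are negative.

**Theorem 3** For log-convex process costs and departure costs $w_i(x-\delta_i)^2$, Algorithm III uses no look-ahead and has ratio 5, for all $N$ and $M$.

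Proof: The plan $y^l$ depends only on $a_1,\dots,a_l$. By the Karush–Kuhn–Tucker conditions, $g^l-g^{l-1}$ has nonpositive $v$-components and nonnegative $d$-components. Hence $v^l$ is nonincreasing in $l$, while $d^l$ is nonnegative and nondecreasing.

A chain from $(l,1)$ contains only jobs $i\ge l$, whose plans satisfy $v^i\le v^l$. Unrolling (1) therefore gives $x^0_{nM}\le x_{nM}\le\delta_n+d_n^N$. Since also $u_{ij}\ge v^N_{ij}$,

$$J\le\Gamma(y^N)+\sum_n\phi_n(x^0_{nM})\le\Gamma(y^N)+J^*.$$

Take an optimal sample path $x^*\ge x^0$. Its service times and tardiness values form a plan $y^*=(v^*,d^*)$ that lies in every $\mathcal K_l$ and has $\Gamma(y^*)\le J^*$. Optimality of $y^l$ gives $\langle g^l-g^{l-1},y^*-y^l\rangle\ge0$.

Put $T_l=\Gamma(y^l)+\langle g^l,y^*-y^l\rangle$. Then $T_1\ge0$, and for $l\ge2$ convexity gives

$$T_l\ge\Gamma(y^l)+\langle g^{l-1},y^*-y^l\rangle\ge T_{l-1}.$$

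Thus $\Gamma(y^N)\le\Gamma(y^N)+2T_N$. We bound the right side term by term, omitting indices.

A process term equals $\theta(v)(3+2t)$, where $t=\theta'(v)(v^*-v)/\theta(v)$. We have $3+2t\le4e^t$, and log-convexity gives $\theta(v)e^t\le\theta(v^*)$. A tardiness term equals $w(4dd^*-d^2)\le4w(d^*)^2$. Hence $\Gamma(y^N)\le4\Gamma(y^*)\le4J^*$. ■

## 7 Lower Bounds

Both constructions use arrivals $a_i=iT+r_i$, where $T$ is large and $r\in\{0,1\}^N$ is random. Job $i$ is *late* if $r_i=1$.

Each operation has a nominal duration $p_{ij}\ge0$. The *nominal path* is the sample path with $r=0$ and $u=p$. Let $\delta$ be its last departure time. For now we allow zero service times and use the cost

$$J_0=\sum_{i,j}c_{ij}(p_{ij}-u_{ij})_++\bar c\,(x_{NM}-\delta)_+,\qquad1\le c_{ij}\le\bar c,$$

whose off-line minimum is $J_0^*$. An operation is *cheap* if $c_{ij}<\bar c$.

A chain is *tight* if it ends at $(N,M)$ and, on the nominal path, each of its operations starts exactly when the preceding one ends. If the first operation of a tight chain $\Pi$ starts $\Delta$ later than nominal, then

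$$\sum_{(i,j)\in\Pi}(p_{ij}-u_{ij})_++(x_{NM}-\delta)_+\ge\Delta.\tag{8}$$

**Lemma 8** Let $\omega\in[0,\bar c]$ be a random weight and $\Pi$ a random chain. Suppose that $N$, $M$, the prices and the law of $(r,\omega,\Pi)$ do not depend on $T$. Suppose also that, for some $Q>0$ and all large $T$:

1) Each cheap operation $(i,j)$ begins a tight chain and nominally starts by time $iT+M$.

2) If $\omega>0$, then $\Pi$ is tight and begins at $(l,1)$ for a late job $l$.

3) $\mathbb E[\omega\mathbf 1\{(i,j)\in\Pi\}\mid r_1,\dots,r_i]\le c_{ij}$ for each cheap operation.

4) $\mathbb EJ_0^*\le Q$.

Then, for every $\tau\ge0$ and every $\rho<\mathbb E\omega/Q$, some $M$-stage system satisfying Assumptions 1–2 has no randomized controller with look-ahead $\tau$ and ratio $\rho$.

Proof: Fix a controller and condition on its random choices. Call a cheap operation $(i,j)$ *informed* if $s_{ij}+\tau\ge(i+1)T$. Let $\mathcal B$ be the event that some cheap operation is informed. On $\mathcal B$, Condition 1 and (8) give $J_0\ge T-\tau-M$. Hence

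$$\mathbb E[\omega\mathbf 1_{\mathcal B}]\le\frac{\bar c\,\mathbb EJ_0}{T-\tau-M}.$$

For a cheap operation, let $f_{ij}=0$ if it is informed and $f_{ij}=(p_{ij}-u_{ij})_+$ otherwise. This is a function of $r_1,\dots,r_i$, because later arrivals cannot affect decisions made before time $(i+1)T-\tau$. Outside $\mathcal B$, Condition 2 and (8) give

$$\omega\le\sum_{\text{cheap}}\omega\mathbf 1\{(i,j)\in\Pi\}f_{ij}+\bar c\sum_{\text{not cheap}}(p_{ij}-u_{ij})_++\bar c\,(x_{NM}-\delta)_+.$$

By Condition 3, the right side has expectation at most $\mathbb EJ_0$. Therefore every controller satisfies

$$\mathbb E\omega\le\Big(1+\frac{\bar c}{T-\tau-M}\Big)\mathbb EJ_0.$$

It remains to make the costs admissible. Replace each $(y)_+$ in $J_0$ by $(y+\sqrt{y^2+\eta^2})/2$. Add $\eta/u$ to every process cost and $\eta x^2$ to every job's departure cost. The resulting cost $J_\eta$ satisfies Assumptions 1–2, and $J_\eta\ge J_0$.

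Adding $\sqrt\eta$ to all service times of an optimal solution for $J_0$ shows that $\limsup_{\eta\to0}J_\eta^*\le J_0^*$ for each of the finitely many $r$. Choose $T$ large and then $\eta$ small. ■

**Theorem 4** For every $\tau\ge0$ and $\rho<e$, some single-stage system has no randomized controller with look-ahead $\tau$ and ratio $\rho$. Consequently $\rho(1)=e$.

Proof: Fix integers $n\ge2$ and $K\ge1$. Put

$$q=1-1/n,\qquad N=K(n-1)+1,\qquad p_i=T,\qquad c_i=q^{1-i},\qquad\bar c=c_N.$$

Job 1 is late. After each of the first $K$ late jobs, examine the next $n-1$ jobs in turn, making each late with probability $1/n$ and stopping at the first success. If there is no success, or once $K+1$ jobs are late, no further job is late.

Let $l$ be the last late job, and let $\Pi$ consist of jobs $l,\dots,N$. Put $\omega=c_lq^{1-n}$ if at most $K$ jobs are late, and $\omega=0$ otherwise. Then $\omega\le\bar c$, and Conditions 1 and 2 hold.

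For Condition 3, suppose the most recent late job up to $i$ is $i-g$. If it is the $(K+1)$th, then $\omega=0$. Otherwise it is the last one with conditional probability $q^{(n-1-g)_+}$. The conditional expectation is then $c_{i-g}\,q^{-\min(g,n-1)}\le c_i$.

Let $X_m$ be the price of the $m$th late job, or $0$ if there is none. Since

$$\sum_{g=1}^{n-1}\frac{q^{g-1}}{n}\,q^{-g}=1,$$

we have $\mathbb EX_m=1$ for all $m\le K+1$. For $m\le K$, the $m$th late job is the last with conditional probability $q^{n-1}$. Hence $\mathbb E\omega=K$.

Off-line, it suffices to shorten job $l$ by one unit, so $\mathbb EJ_0^*\le\mathbb Ec_l=Kq^{n-1}+1$. The quotient $K/(Kq^{n-1}+1)$ tends to $e$ as $K,n\to\infty$. Apply Lemma 8 and Theorem 1. ■

The multi-stage bound uses the random instance and covering estimate from Meyerson's lower bound for the parking permit problem [18]. The additional work is to realize that instance in a serial line. There the controller may decide on a block of jobs after seeing all its arrivals, and we must show that this does not help.

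**Theorem 5** For every $M\ge2$, $\tau\ge0$ and $\rho<\log_4(M+3)$, some $M$-stage system has no randomized controller with look-ahead $\tau$ and ratio $\rho$. Consequently

$$\log_4(M+3)\le\rho(M)\le9(M-1)+e.$$

Proof: (*The line*) Put $K=M-1$, $N=n^K$ with $n\ge2$, and $\bar c=2^K$. For $0\le h\le K$, divide the jobs into consecutive *blocks of level $h$*, each containing $n^h$ jobs. Let $v(i)$ be the largest $h\le K$ such that $n^h$ divides $i$. Operation $(i,j)$ is

- *short* if $j\le v(i)+1$, with $p_{ij}=1$ and $c_{ij}=2^{j-1}$;
- *long* if $j=v(i)+2$, with $p_{ij}=n^{j-2}T$ and $c_{ij}=\bar c$;
- *empty* otherwise, with $p_{ij}=0$ and $c_{ij}=\bar c$.

Each block of level $h$ thus has one short operation, of price $2^h$: that of its last job at stage $h+1$.

Suppose empty operations take no time. For a nonempty operation with $j\ge2$, (1) becomes

$$s_{ij}=\max\big(x_{i,j-1},\ x_{i-n^{j-2},\,j}\big).$$

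For $T>M+1$, induction shows that every nonempty operation nominally starts at $iT+j-1$. The long operations at stage $h+1$ link the sub-blocks of a level-$h$ block without slack. If they keep their nominal durations, they pass on to the block's short operation the largest delay with which the short operations of its sub-blocks end. Between different blocks of level $h$, the slack at stage $h+1$ exceeds one unit.

Two facts follow. First, each job $l$ begins a tight chain whose short operations are exactly those of the blocks containing $l$. This gives Condition 1. Second, take any family of blocks that covers the late jobs, and reduce their short operations to zero length. Then $x_{NM}\le\delta$. So $J_0^*$ is at most the least price of such a cover.

(*The arrivals*) Give each block below the top an independent fair coin. The top block is *active*. Within an active block, the first sub-block is active, and an active sub-block whose coin shows heads activates the next one, if there is one. The late jobs are the active blocks of level 0.

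Call a late job *final* if the coins of all $K$ blocks below the top that contain it show tails. There is at most one final job, and one exists with probability $(1-2^{-n})^K$. If it exists, let $\Pi$ be its tight chain and put $\omega=2^K$. Otherwise put $\omega=0$. Condition 2 holds.

Consider a block of level $h$ that ends at job $i$. When $\omega>0$, its short operation lies on $\Pi$ only if $K-h$ coins show tails: its own and those of its ancestors below the top. None of these coins affects $r_1,\dots,r_i$. The expectation in Condition 3 is therefore at most $2^h$, as required.

(*The off-line cost*) Let $2^h/z_h$ be the expected least price of covering the late jobs of an active level-$h$ block by blocks contained in it. Then $z_0=1$ and $z_h\ge1$.

The number of active sub-blocks is independent of their interiors. It is stochastically at most a geometric variable $Y$ with $\Pr(Y>t)=2^{-t}$ for integers $t\ge0$. For real $t\ge0$ we have $\mathbb E\min(t,Y)\le2-2^{1-t}$, since the left side linearly interpolates the concave right side at the integers.

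A block can be covered either by itself or through its sub-blocks. With $z=z_{h-1}$, Jensen's inequality gives

$$\frac1{z_h}\le\frac{\mathbb E\min(2z,Y)}{2z}\le\frac{1-4^{-z}}{z}.$$

Hence $z_h\ge z+4^{-z}$, and so $4^{z_h}\ge4^z+1$. It follows that $z_K\ge\log_4(K+4)$.

Condition 4 therefore holds with $Q=2^K/\log_4(M+3)$. Since $\mathbb E\omega\to2^K$ as $n\to\infty$, Lemma 8 gives the lower bound. The upper bound is Theorem 2. ■

## 8 Conclusions

For a serial line with a known job list and costs satisfying Assumptions 1–2, the loss from not knowing the arrival times is bounded in terms of the number of stages alone. The best factor for the single-stage problem of [1] is exactly $e$. For longer lines it is finite for each $M$ but unbounded as $M$ grows, and neither randomization nor a fixed look-ahead window removes this growth. Log-convex process costs with quadratic departure costs admit the factor 5 for every $M$.

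We have not determined the rate of growth of $\rho(M)$, which lies between logarithmic and linear. Finite buffers and an efficient implementation of Algorithm II also remain open.

## References

[1] Y. C. Cho, C. G. Cassandras and D. L. Pepyne. Forward decomposition algorithms for optimal control of a class of hybrid systems. *Intl. J. of Robust and Nonlinear Control*, 2001.

[2] C. G. Cassandras, D. L. Pepyne and Y. Wardi. Optimal control of a class of hybrid systems. *IEEE Trans. on Automatic Control* 2001; **46**(3).

[3] K. Gokbayrak and O. Selvi. Constrained optimal hybrid control of a flow shop system. *IEEE Trans. on Automatic Control* 2007; **52**.

[4] C. G. Cassandras and R. Mookherjee. Properties of receding horizon controllers for some hybrid systems with event uncertainties. *Proc. IFAC Conf. on Analysis and Design of Hybrid Systems*, 2003.

[5] L. Miao and C. G. Cassandras. Receding horizon control for a class of discrete-event systems with real-time constraints. *IEEE Trans. on Automatic Control* 2007; **52**(5).

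[6] K. Gokbayrak. State-dependent control of a single stage hybrid system with Poisson arrivals. *Discrete Event Dynamic Systems*, 2011.

[7] L. L. H. Andrew, A. Wierman and A. Tang. Optimal speed scaling under arbitrary power functions. *SIGMETRICS Performance Evaluation Review* 2009; **37**(2):39–41.

[8] R. Vaze and J. Nair. Speed scaling with tandem servers. arXiv:1907.04498, 2019.

[9] Y. Khanna. Stochastic network speed scaling with competitive ratios independent of the network. arXiv:2610.03848, 2026.

[10] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research* 2009; **34**.

[11] C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica* 2013; **66**.

[12] Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. *Proc. 57th IEEE Symp. on Foundations of Computer Science*, 2016.

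[13] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 1978; **26**.

[14] W. R. Burley. Traversing layered graphs using the work function algorithm. *Journal of Algorithms* 1996; **20**.

[15] M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica* 2008; **50**.

[16] Z. Lotker, B. Patt-Shamir and D. Rawitz. Rent, lease or buy: randomized algorithms for multislope ski rental. arXiv:0802.2832, 2008.

[17] L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics* 1967; **7**.

[18] A. Meyerson. The parking permit problem. *Proc. 46th IEEE Symp. on Foundations of Computer Science*, 2005.
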